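# Meeting Both Stopping Rules of SOMP: The Approximation Threshold Under the ℓ₂-Norm of Noise Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous orthogonal matching pursuit (SOMP) can be stopped after $L$ atoms, or when the $\ell_2$-norm (spectral norm) of the residual falls to a threshold $\tau$. If the noise has $\ell_2$-norm at most $\epsilon$, the true support meets both requirements with $\tau=\epsilon$. We ask for which $\tau$ an efficient algorithm can meet both, with no assumption on the signal strength. The answer is $\tau=2\epsilon$. We give a deterministic polynomial-time algorithm that selects $L$ atoms with residual at most $(2+120L\mu)\epsilon$ whenever the mutual coherence satisfies $\mu\le 1/(28L)$. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves any constant below $2$, even when $\mu=0$. SOMP itself can lose a factor $\sqrt L$. The case $\mu=0$ determines the approximability of selecting a prescribed number of rows of a matrix with the least spectral norm.

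## I. Introduction

Joint sparse recovery starts from observations
$$
Y=\Phi C+\mathbf N, \tag{1}
$$
where $\Phi\in\mathbb R^{M\times N}$ has unit-norm columns (atoms), $C\in\mathbb R^{N\times d}$ has at most $L$ nonzero rows with $1\le L<N$, and $\mathbf N$ is noise. The mutual coherence $\mu$ is the largest absolute inner product of two distinct atoms. The restricted isometry constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for all $k$-sparse $x$. Gershgorin's theorem gives $\delta_k\le(k-1)\mu$.

Zhang and Kim [1] analyze SOMP [2] under the bound $\|\mathbf N\|_2\le\epsilon$. Their SOMPS stops after $L$ atoms, and their SOMPT stops when the residual is small in $\ell_2$-norm. They show that both find the support if $\mu<1/(2L-1)$ and every nonzero row of $C$ has norm above $2\epsilon/(1-(2L-1)\mu)$.

For weaker signals the support need not be identifiable. There are still $L$ atoms that explain the data to the noise level, since
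$$
E_L(Y):=\min_{|S|\le L}\|P_S^\perp Y\|_2\le\|\mathbf N\|_2. \tag{2}
$$
Here $P_S^\perp$ projects onto the orthogonal complement of the atoms indexed by $S$. This leads to our question: *with the atom budget of SOMPS, how small a threshold of SOMPT can be met in polynomial time?*

Analyses of noisy SOMP such as [1], [3] assume a strong signal. For $d=1$, OMP attains a near-best residual without that assumption, but uses a multiple of $L$ atoms [4].

When $\Phi=I$, problem (2) asks for $N-L$ rows of $Y$ with the least spectral norm. The closest earlier work is by Çivril and Magdon-Ismail [5], who proved that this problem is NP-hard and has no approximation scheme. Their reduction has gap $2/\sqrt3$. The selection algorithms of [6], [7] give bounds in terms of the whole matrix rather than the optimum.

General rounding methods also bear on this case. The method of [8] loses a factor of order $\sqrt{\log d/\log\log d}$ in norm, and that of [9] exceeds the budget by a term proportional to $d$. The interlacing arguments of [10], [11] give dimension-free bounds but are existence proofs. We know of no earlier determination of the optimal ratio.

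The contributions are as follows.

- For $\delta_{4L}\le\delta\le1/7$, we approximate (2) within $2+30\delta$ using at most $L$ atoms (Theorem 1). The algorithm does not need to know $\epsilon$. For orthonormal atoms the guarantee is exactly $2$.
- We show that every constant below $2$ is NP-hard under randomized reductions (Theorem 2).
- Hence $2$ is the threshold for every efficiently constructible family of measurement matrices with $N\ge 2L$ and $L\mu\to0$ (Corollary 2).

### A. Paper Organization and Notation

Section II explains why SOMP does not answer the question, and Section III collects the tools. Section IV gives the algorithm, Section V proves the matching hardness, and Section VI concludes.

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The semidefinite order is $\preceq$. For a matrix or vector $X$, the rows indexed by $S$ form $X_S$.

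## II. Background

### A. SOMP Algorithms

Given the current set $S$, SOMP forms $R=P_S^\perp Y$ and adds the index of the longest row of $\Phi^TR$. SOMPS and SOMPT follow the same sequence of sets and differ only in where they stop. We use repeatedly that $Y^TP_S^\perp Y$ decreases in the semidefinite order as $S$ grows.

### B. Motivations

Take $\Phi=I_{2L}$, $d=L$ and $0<a<1$. Let each of the first $L$ rows of $C$ be $(a,0,\dots,0)$. Let the last $L$ rows of $\mathbf N$ form $I_L$, and let all other rows of both matrices vanish. Then $\|\mathbf N\|_2=1$, but SOMP first selects the $L$ noise rows and leaves a residual of norm $a\sqrt L$.

Row norms do not reveal that many short rows are aligned. A semidefinite relaxation does, but it must then be rounded without exceeding the budget $L$.

## III. Preliminaries

We first state two known results. A *Label Cover* instance is a bipartite graph on $\mathcal U\cup\mathcal V$ with a map $\pi_{uv}:\Sigma\to\Lambda$ on each edge. Its value is the largest fraction of edges satisfying $\pi_{uv}(a(u))=b(v)$, over all labelings $a:\mathcal U\to\Sigma$ and $b:\mathcal V\to\Lambda$.

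**Lemma 1 (Label Cover [12]–[14]).** *There is $c_0>0$ such that, for each fixed integer $r\ge1$, it is NP-hard to distinguish value $1$ from value at most $2^{-c_0r}$. This holds for instances with $|\Sigma|=7^r$, $|\Lambda|=2^r$, all left degrees $3^r$ and all right degrees $5^r$.*

**Lemma 2 (Poincaré and Talagrand inequalities, see [15]).** *Let $\xi$ be a vector of independent uniform signs, and let $\xi^\alpha$ be $\xi$ with coordinate $\alpha$ flipped.*

*(a) Every matrix-valued $f$ satisfies $\mathbb E\|f-\mathbb Ef\|_F^2\le\frac14\sum_\alpha\mathbb E\|f(\xi)-f(\xi^\alpha)\|_F^2$.*

*(b) If $f$ is real, convex and $K$-Lipschitz for the Euclidean norm, then $\Pr(|f-\mathbb Ef|\ge t)\le C_1e^{-c_1t^2/K^2}$, with absolute constants $C_1,c_1>0$.*

The next lemma is our rounding tool. It builds on the barrier method [16] and its online version [17], in which a resolvent is controlled in expectation. Here the two possible updates are weighted so that the resolvent is preserved exactly.

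**Lemma 3 (One-sided rounding).** *Given $x_1,\dots,x_N\in\mathbb R^d$, $p\in[0,1]^N$ and $u>0$, a deterministic polynomial-time algorithm finds $S$ such that*
$$
\sum_{i\in S}x_ix_i^T\succeq\sum_ip_ix_ix_i^T-uI,
\qquad
|S|\le\sum_i\Big(p_i+p_i(1-p_i)\frac{\|x_i\|_2^2}{u}\Big).
$$

*Proof.* Process the indices in order, selecting or skipping each. We keep
$$
B=uI+\sum_{i\text{ processed}}(\mathbf 1_{i\in S}-p_i)x_ix_i^T
$$
positive definite. With $Q=B^{-1}$, we also ensure that
$$
\Psi=|S|+\sum_{i\text{ unprocessed}}\big(p_i+p_i(1-p_i)x_i^TQx_i\big)
$$
never increases. At the end, these two properties give the two conclusions.

Let $(x,p)$ be the next pair, and put $q=x^TQx$. Its contribution to $\Psi$ is
$$
\theta=p\big(1+(1-p)q\big),\qquad\text{so that}\qquad 1-\theta=(1-p)(1-pq).
$$
Selecting it always keeps $B\succ0$, and skipping it does so if $pq<1$. By the Sherman–Morrison formula, the resulting inverses are, respectively,
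$$
Q^+=Q-\frac{(1-p)\,Qxx^TQ}{1+(1-p)q},\qquad Q^-=Q+\frac{p\,Qxx^TQ}{1-pq}.
$$
If $pq\ge1$, we select. Then $\theta\ge1$ and $Q^+\preceq Q$, so $\Psi$ does not increase.

If $pq<1$, then $\theta\in[0,1]$ and $\theta Q^++(1-\theta)Q^-=Q$. The two possible potentials therefore satisfy $\theta\Psi^++(1-\theta)\Psi^-=\Psi$, and we take the smaller. ∎

## IV. Guarantee of Approximation Under Bounded Noise

### A. Additive Residuals

For $\Phi=I$, selecting an atom subtracts a fixed rank-one matrix from the Gram matrix of the residual. We first treat all problems of this form. Given a symmetric matrix $H$ and vectors $x_i$, write
$$
F(z)=H-\sum_iz_ix_ix_i^T,\qquad F(S)=F(\mathbf 1_S). \tag{3}
$$

**Proposition 1.** *Suppose $F(S)\succeq0$ whenever $|S|\le2L$. Then a deterministic polynomial-time algorithm finds $\widehat S$ with $|\widehat S|\le L$ and*
$$
\|F(\widehat S)\|_2\le4\min_{|S|\le L}\|F(S)\|_2.
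$$

*Proof.* Order the vectors by decreasing norm. For each $j=0,\dots,L$, put $s_j=\|x_{j+1}\|_2^2$. If $s_j=0$, let $S_j=\{1,\dots,j\}$. Otherwise proceed as follows.

1. Minimize $\lambda_{\max}(F(z))$, to additive accuracy $s_j/N$, over $z\in[0,1]^N$ with $\sum_iz_i\le L$ and $z_1=\dots=z_j=1$. This is a semidefinite program.
2. Obtain $S_j$ from Lemma 3 with $p_i=\max(2z_i-1,0)$ and $u=2s_j(1-1/N)$.

Return the $S_j$ with the least $\|F(S_j)\|_2$.

We first check the budget. Only indices $i>j$ can have $p_i(1-p_i)\ne0$, and they satisfy $\|x_i\|_2^2/u\le\frac12+\frac1N$. Moreover $p_i+p_i(1-p_i)/2\le z_i$, because either $p_i=0$ or $z_i=(1+p_i)/2$. Hence $|S_j|\le L+\frac14$, and so $|S_j|\le L$.

Now let $\Omega$ be optimal, put $t=\|F(\Omega)\|_2$, and let $j+1$ be the first index outside $\Omega$. If $s_j=0$, then $F(S_j)=F(\Omega)$. Otherwise $\mathbf 1_\Omega$ is feasible in Step 1, so $F(z)\preceq(t+s_j/N)I$. Also $F(\Omega\cup\{j+1\})\succeq0$, which gives $s_j\le t$.

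Put $p_i'=\min(2z_i,1)$, so that $p+p'=2z$. Since $\sum_ip_i'\le2L$, the vector $p'$ is a convex combination of indicators of sets of size at most $2L$. Thus $F(p')\succeq0$, and
$$
F(S_j)\preceq F(p)+uI=2F(z)-F(p')+uI\preceq(2t+2s_j)I\preceq4tI.\qquad∎
$$

### B. Incoherent Measurement Matrices

For general $\Phi$, the residual is not of the form (3). We show that it is nearly so when expanded around a coarse solution. The coarse solution comes from a pursuit with accumulated scores. Its charging argument is that of local-ratio algorithms [18] and spectral filtering [19].

**Lemma 4.** *If $\delta_{2L}\le1/7$, one can find in polynomial time a set $U$ with $|U|\le2L$ and $\|P_U^\perp Y\|_2^2\le9.2\,E_L(Y)^2$.*

*Proof.* Start with $U=\emptyset$ and a zero score for each atom. Repeat the following $2L$ times.

1. Put $R=P_U^\perp Y$. Find a unit vector $v$ with $\|Rv\|_2\ge0.99\|R\|_2$, and put $g=\Phi^TRv$. Stop if $g=0$.
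2. Let $T$ index the $L$ largest entries of $|g|$. Raise the score of each $i\in T$ at rate $g_i^2$ until some $i\in T$ with $g_i\neq0$ has score $1$. Add one such index to $U$.

The added index is new because $g_U=0$, and no score exceeds $1$.

Let $\Omega$ attain $E=E_L(Y)$. Suppose the final residual satisfies $0.99\|R\|_2>3E$. Then so does every earlier residual. We show by induction that the total score outside $\Omega$ is at most the total score in $\Omega$. The latter is at most $L$, so this invariant implies $|U\setminus\Omega|\le L$.

Consider one iteration. Put $w=Rv/\|Rv\|_2$ and rescale $g$ to $\Phi^Tw$. The set $V=U\cup\Omega$ has size at most $2L$, and
$$
\|P_V^\perp w\|_2=\|P_V^\perp Yv\|_2/\|Rv\|_2\le1/3.
$$
Consequently
$$
\|g_\Omega\|_2^2=\|g_V\|_2^2\ge\tfrac67\cdot\tfrac89=\tfrac{16}{21},
\qquad
\|g_{\Omega\cup T}\|_2^2\le\tfrac87=\tfrac{24}{21}.
$$
Thus $g\ne0$, and $\|g_{T\setminus\Omega}\|_2^2\le\frac12\|g_\Omega\|_2^2\le\frac12\|g_T\|_2^2$. At least half of the added score goes to $\Omega$, which preserves the invariant.

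After $2L$ iterations we have $|U|=2L$, so $\Omega\subseteq U$ and $\|R\|_2\le E$. This is a contradiction. Finally, $(3/0.99)^2<9.2$. ∎

Assume from now on that $\delta_{4L}\le\delta\le1/7$. Let $Z\in\mathbb R^{N\times d}$ be the least-squares coefficient matrix supported on $U$, and put $R=Y-\Phi Z$. In (3), take
$$
H=(1+\delta)R^TR+Z^TZ,\qquad x_i^T=\text{row }i\text{ of }Z+\Phi^TR. \tag{4}
$$

**Lemma 5.** *For every $S$ with $|S|\le2L$,*
$$
\frac{Y^TP_S^\perp Y}{1+\delta}\preceq F(S)\preceq\frac{Y^TP_S^\perp Y}{1-\delta}+3\delta R^TR.
$$

*Proof.* Fix $v\in\mathbb R^d$. Put $g=\Phi^TRv$ and
$$
\rho=\|Rv\|_2^2,\quad a=\|(Zv)_{S^c}\|_2^2,\quad b=\|g_S\|_2^2,\quad\gamma=\|P_S^\perp Yv\|_2^2.
$$
Then $b\le(1+\delta)\rho$. Since $g$ and $Zv$ have disjoint supports,
$$
f:=v^TF(S)v=(1+\delta)\rho+a-b.
$$
The number $\gamma$ is the minimum of $\rho-2g_S^Th_S+\|\Phi h\|_2^2$ over all $h$ with $h_{S^c}=-(Zv)_{S^c}$. Such $h$ are $4L$-sparse. Replacing $\|\Phi h\|_2^2$ by $(1\pm\delta)\|h\|_2^2$ and minimizing over $h_S$ gives
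$$
\rho+(1-\delta)a-\frac b{1-\delta}\le\gamma\le\rho+(1+\delta)a-\frac b{1+\delta}.
$$
The right side equals $(1+\delta)a+\frac{(1+\delta)\rho-b}{1+\delta}$, which is at most $(1+\delta)f$. Solving the left inequality for $a$ and using $b\le(1+\delta)\rho$ gives
$$
f\le\frac\gamma{1-\delta}+\frac{2\delta\rho}{(1-\delta)^2}\le\frac\gamma{1-\delta}+3\delta\rho.\qquad∎
$$

**Theorem 1.** *Given $\Phi$, $Y$, $L$ and a number $\delta$ with $\delta_{4L}\le\delta\le1/7$, a deterministic polynomial-time algorithm finds $\widehat S$ with $|\widehat S|\le L$ and*
$$
\|P_{\widehat S}^\perp Y\|_2\le(2+30\delta)E_L(Y).
$$
*In particular, if $\mu\le1/(28L)$ and $\|\mathbf N\|_2\le\epsilon$ in (1), the residual is at most $(2+120L\mu)\epsilon$.*

*Proof.* Compute $U$ by Lemma 4 and form (4). The lower bound in Lemma 5 shows that Proposition 1 applies. Its output satisfies
$$
\|P_{\widehat S}^\perp Y\|_2^2\le4(1+\delta)\Big(\frac1{1-\delta}+27.6\,\delta\Big)E_L(Y)^2\le4(1+15\delta)^2E_L(Y)^2,
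$$
where we used $\frac{1+\delta}{1-\delta}\le1+\frac73\delta$. For the last statement, take $\delta=4L\mu$ and use (2). ∎

As in [1], the deterministic statement transfers to unbounded noise.

**Corollary 1.** *Under the assumptions of Theorem 1, let $F_N$ be the distribution function of $\|\mathbf N\|_2$. For every $C$ in (1),*
$$
\Pr\big(\|P_{\widehat S}^\perp Y\|_2\le\tau\big)\ge F_N\Big(\frac\tau{2+30\delta}\Big).
$$

*Proof.* Apply Theorem 1 and (2) to each realization of the noise. ∎

## V. Hardness of Approximation Under Bounded Noise

We construct instances in which a satisfying labeling yields $n$ orthonormal rows in $\mathbb R^n$. When no good labeling exists, every choice of $n$ rows has norm at least about $2$, as a square random matrix does. The design follows Feige's reduction for set cover [13], with randomly signed orthonormal bases in place of partitions.

### A. A Lower Tail Bound for the ℓ₂-Norm

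We need a probability bound strong enough for a union over all choices of rows. Its proof uses the approximate Dyson equation, a method developed in [20]–[22].

**Lemma 6.** *For each $\eta\in(0,1)$ there are $\omega_0,c>0$ with the following property. Let $X\in\mathbb R^{n\times n}$ have $j$th column $\sum_b\xi_{jb}z_{jb}$, where the $\xi_{jb}$ are independent uniform signs and the vectors $z_{jb}$ are deterministic. Suppose that*

1. *for each $j$, the $z_{jb}$ are pairwise orthogonal and $\|z_{jb}\|_2^2\le\omega\le\omega_0$;*
2. *$\mathbb EXX^T\preceq5I$ and $\mathbb EX^TX\preceq5I$;*
3. *$\sum_{j,b}\|z_{jb}\|_2^2\ge(1-\eta/4)n$.*

*Then $\Pr(\|X\|_2\le2-\eta)\le C_1e^{-cn/\omega}$.*

*Proof.* With $\alpha=(j,b)$, write
$$
W=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}=\sum_\alpha\xi_\alpha A_\alpha,
\qquad
\mathcal S(B)=\sum_\alpha A_\alpha BA_\alpha.
$$
Each $A_\alpha$ is symmetric of rank at most two, with eigenvalues $\pm\|z_\alpha\|_2$. These matrices are orthogonal in the trace inner product. Also $\mathcal S(I)=\mathbb EW^2\preceq5I$, and $\sum_\alpha\|z_\alpha\|_2^2\le5n$.

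For complex matrices $B$,
$$
\|\mathcal S(B)\|_F\le5\|B\|_F,\qquad\|\mathcal S(B)\|_*\le5\|B\|_*,\qquad\|\mathcal S(B)\|_2\le2\omega\|B\|_*. \tag{5}
$$
The first bound follows from $|\langle B',\mathcal S(B)\rangle|\le\sum_\alpha\|B'A_\alpha\|_F\|A_\alpha B\|_F$ and Cauchy–Schwarz. For the other two it suffices to take $B=ab^*$ with unit vectors $a,b$. Then $\sum_\alpha\|A_\alpha a\|_2\|A_\alpha b\|_2\le5$. For unit $x,y$, Bessel's inequality and Cauchy–Schwarz give $\sum_\alpha|x^*A_\alpha a|\,|b^*A_\alpha y|\le2\omega$. This proves (5). In particular, $\|\mathcal S(B)\|_F^2\le10\omega\|B\|_*^2$.

*Step 1: the Dyson equation.* Let $\lambda=2-\eta/2$ and $\zeta=\lambda+\mathrm i\kappa$, where $\kappa\in(0,1)$ will depend only on $\eta$. Set $\omega_0=\kappa^8$. Put $G=(\zeta I-W)^{-1}$ and $\bar G=\mathbb EG$, and let $G_\alpha$ be $G$ with $\xi_\alpha$ flipped. These matrices have norm at most $1/\kappa$, and $G-G_\alpha=2\xi_\alpha GA_\alpha G_\alpha$. Hence
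$$
\mathbb E[\xi_\alpha G]=\mathbb E[GA_\alpha G_\alpha]=\mathbb E[GA_\alpha G]-2\,\mathbb E[\xi_\alpha GA_\alpha GA_\alpha G_\alpha].
$$
Multiply on the left by $A_\alpha$, sum over $\alpha$, and use $WG=\zeta G-I$. This gives
$$
\|\zeta\bar G-I-\mathbb E[\mathcal S(G)G]\|_*\le4\kappa^{-3}\sum_\alpha\|z_\alpha\|_2^3\le20\kappa^{-3}\sqrt\omega\,n.
$$
By Lemma 2(a),
$$
\mathbb E\|\mathcal S(G-\bar G)\|_F^2\le10\omega\sum_\alpha\mathbb E\|GA_\alpha G_\alpha\|_*^2\le200\,\omega\kappa^{-4}n.
$$
Since $\|G\|_F\le\sqrt{2n}/\kappa$ and $\|BB'\|_*\le\|B\|_F\|B'\|_F$, we obtain
$$
\|\zeta\bar G-I-\mathcal S(\bar G)\bar G\|_*\le40\kappa^{-3}\sqrt\omega\,n\le40\kappa n. \tag{6}
$$

*Step 2: distance from the norm ball.* Let $W'$ be the symmetric matrix of norm at most $2-\eta$ that is nearest to $W$ in Frobenius norm. Put $f(\xi)=\|W-W'\|_F$. We claim that $\mathbb Ef>\kappa^3\sqrt n$ if $\kappa$ is small enough.

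Suppose otherwise. The real symmetric matrix $G_0=\mathbb E(\lambda I-W')^{-1}$ has eigenvalues $g_i\in[1/4,2/\eta]$. The resolvent identity gives
$$
\|\bar G-G_0\|_F\le\kappa^{-2}\mathbb Ef+\kappa(2/\eta)^2\sqrt{2n}=O_\eta(\kappa\sqrt n).
$$
Together with (6) and the first bound in (5), this yields
$$
\|\lambda G_0-I-\mathcal S(G_0)G_0\|_*=O_\eta(\kappa n).
$$
Multiply by $G_0^{-2}$, whose norm is at most $16$, and take traces. Since $\lambda t-t^2\le\lambda^2/4$ for all real $t$,
$$
\operatorname{tr}\big(\mathcal S(G_0)G_0^{-1}\big)\le2(1-\eta/4)^2n+O_\eta(\kappa n).
$$
On the other hand, in an eigenbasis of $G_0$, the symmetry of $A_\alpha$ gives
$$
\operatorname{tr}\big(\mathcal S(G_0)G_0^{-1}\big)=\sum_{\alpha,i,l}\frac{(A_\alpha)_{il}^2}2\Big(\frac{g_i}{g_l}+\frac{g_l}{g_i}\Big)\ge\sum_\alpha\|A_\alpha\|_F^2\ge2(1-\eta/4)n.
$$
These two bounds are incompatible for small $\kappa$, which proves the claim.

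*Step 3: concentration.* The function $f$ is the distance from a linear image of $\xi$ to a convex set, so it is convex. It is $\sqrt{2\omega}$-Lipschitz because the $A_\alpha$ are orthogonal. The event $\|X\|_2\le2-\eta$ is the event $f=0$. Lemma 2(b) now gives the result with $c=c_1\kappa^6/2$. ∎

### B. Optimality of the Factor Two

**Theorem 2.** *Fix $\tau<2$. Suppose a randomized polynomial-time algorithm, given $L$ and observations (1) with $\Phi=I$ and $\|\mathbf N\|_2\le1$, finds with probability at least $2/3$ a set $S$ with $|S|\le L$ and $\|P_S^\perp Y\|_2\le\tau$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Fix $\eta\in(0,1)$ with $\tau<2-\eta$, and take $\omega_0,c$ from Lemma 6. Choose a constant $r$ so large that $s=2^{-c_0r}$ satisfies
$$
2s^{1/4}\le\omega_0,\qquad4\sqrt{10}\,s^{1/4}\le\frac\eta4,\qquad\frac c{2s^{1/4}}\ge2+r\ln7. \tag{7}
$$

*Construction.* Take an instance from Lemma 1 with $m$ edges, and replace each left vertex by $m$ copies. This preserves the value. The new instance has $n=m^2$ edges, left degree $D=3^r$ and right degree $k=5^rm$. Thus $n=D|\mathcal U|=k|\mathcal V|$.

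Let $O$ and $O'$ be the Hartley matrices of orders $D$ and $k$. The Hartley matrix of order $q$ has entries $q^{-1/2}\big(\cos\frac{2\pi ij}q+\sin\frac{2\pi ij}q\big)$. It is orthogonal, and its squared entries are at most $2/q$. At each $u$, index the columns of $O$ by the neighbors of $u$. At each $v$, index the rows of $O'$ by the neighbors of $v$.

The matrix $Y$ has rows $(u,a,h)\in\mathcal U\times\Sigma\times\{1,\dots,D\}$ and columns $(v,l)\in\mathcal V\times\{1,\dots,k\}$. Draw independent uniform signs $\xi_{vlb}$ for $b\in\Lambda$, and set
$$
Y_{(u,a,h),(v,l)}=
\begin{cases}
O_{hv}\,O'_{ul}\,\xi_{v,l,\pi_{uv}(a)}&\text{if }uv\text{ is an edge},\\
0&\text{otherwise}.
\end{cases}
$$
There are $N=7^rn$ rows, all of unit norm, and $d=n$ columns. Put $L=N-n$, so that $E_L(Y)=\min_{|T|=n}\|Y_T\|_2$.

*Completeness.* Suppose the labelings $a,b$ satisfy every edge. For each edge $uv$, place the vector $(O'_{ul}\xi_{v,l,b(v)})_l$ in the columns belonging to $v$. These $n$ vectors are orthonormal. The rows $(u,a(u),h)$ are obtained by applying $O$ to the $D$ vectors at each $u$, so they are orthonormal too. Hence $E_L(Y)\le1$ for every choice of signs. Taking these rows as noise and the others as signal gives a model (1) with $\|\mathbf N\|_2=1$.

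*Soundness.* Suppose the value is at most $s$. We show that $E_L(Y)>2-\eta$ with probability tending to one.

Fix a set $T$ of $n$ rows. For an edge $uv$ and $b\in\Lambda$, let $p_{uvb}\in\mathbb R^T$ have entry $O_{hv}$ on each row $(u,a,h)$ with $\pi_{uv}(a)=b$, and zeros elsewhere. Column $(v,l)$ of $Y_T$ equals
$$
\sum_b\xi_{vlb}z_{vlb},\qquad z_{vlb}=\sum_{u\sim v}O'_{ul}\,p_{uvb}.
$$
For fixed $(v,l)$, the vectors $z_{vlb}$ have disjoint supports. Orthogonality of $O'$ gives
$$
\mathbb EY_TY_T^T=\sum_{uv}\sum_bp_{uvb}p_{uvb}^T, \tag{8}
$$
which is block diagonal with one block for each $u$.

Call $T$ *admissible* if (8) has norm at most $5$ and every column of $Y_T$ has norm at most $2$. Neither condition depends on the signs.

*(i) Only admissible sets matter.* Let $\mathcal G$ be the event that
$$
\Big|\sum_l(O'_{ul})^2\xi_{vlb}\xi_{vlb'}\Big|\le\frac1{7^rD}\quad\text{for all edges }uv\text{ and all }b\ne b'.
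$$
Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2n4^r\exp\big(-k/(4\cdot49^rD^2)\big)$. This tends to zero because $k\ge\sqrt n$.

On $\mathcal G$, the Gram matrix of the $7^rD$ rows belonging to any one $u$ differs from its mean by at most $1/(7^rD)$ in each entry. The difference therefore has norm at most $1$, as does each of its principal submatrices. By the block structure of (8), every $T$ with $\|Y_T\|_2\le2$ is then admissible.

*(ii) Few right vertices have a popular label.* Fix an admissible $T$, and define
$$
w_v=\max_b\frac1k\sum_{u\sim v}\|p_{uvb}\|_2^2.
$$
Let $b(v)$ attain this maximum. Let $\nu_u$ be the largest fraction of edges at $u$ that one label of $u$ satisfies against the labeling $b(\cdot)$. Then $\sum_u\nu_u\le s|\mathcal U|$.

Let $n_u$ count the rows of $T$ belonging to $u$. By (8), $\|p_{uvb}\|_2^2\le5$. Also, each row at $u$ contributes at most $2\nu_u$ to the sum below, because $O_{hv}^2\le2/D$. Therefore
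$$
\sum_{v\sim u}\|p_{uv\,b(v)}\|_2^2\le\min(5D,\,2n_u\nu_u)\le\sqrt{10Dn_u\nu_u}.
$$
Summing over $u$ and applying Cauchy–Schwarz gives $k\sum_vw_v\le n\sqrt{10s}$. So at most a fraction $\sqrt{10}\,s^{1/4}$ of the right vertices have $w_v>s^{1/4}$.

*(iii) Union bound.* Form $X$ from $Y_T$ by setting the columns of those vertices to zero. This choice does not depend on the signs, and $\|X\|_2\le\|Y_T\|_2$. We check the hypotheses of Lemma 6 with $\omega=2s^{1/4}$.

In each remaining column, $\|z_{vlb}\|_2^2\le2w_v\le\omega$. Admissibility gives $\mathbb EXX^T\preceq5I$, and $\mathbb EX^TX$ is diagonal with entries at most $4$. Finally, $\|Y_T\|_F^2=n$ and each removed column has squared norm at most $4$, so (7) gives $\|X\|_F^2\ge(1-\eta/4)n$.

There are at most $\binom{7^rn}n\le(e7^r)^n$ admissible sets. By Lemma 6 and (7),
$$
\Pr\big(E_L(Y)\le2-\eta\big)\le\Pr(\mathcal G^c)+C_1(e7^r)^ne^{-cn/\omega}\le\Pr(\mathcal G^c)+C_1e^{-n},
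$$
which tends to zero.

*Decision procedure.* Run the assumed algorithm on $Y$ for its polynomial time bound. Accept if it returns at most $L$ atoms with residual at most $\tau$. This distinguishes the two cases of Lemma 1 with bounded error. The strict inequality $\tau<2-\eta$ allows $Y$ to be rounded to polynomially many bits and rescaled slightly to preserve the noise bound. ∎

The hardness is not special to square measurement matrices.

**Corollary 2.** *Let $(\Phi^{(L)})_{L\ge1}$ be constructible in time polynomial in $L$, with at least $2L$ columns and $\delta_{4L}\to0$. The last condition holds if $L\mu\to0$. On this family, (2) can be approximated in polynomial time within any constant above $2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot be approximated within any constant below $2$.*

*Proof.* For the first statement, use Theorem 1 with a small fixed $\delta$ when $L$ is large, and exhaustive search for the finitely many remaining $L$.

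For the second, the matrix $Y$ of Theorem 2 has at most $2L$ rows. Pad it with zero rows and put $Y'=\Phi^{(L)}Y$. For $|S|\le L$, the residual $\|P_S^\perp Y'\|_2$ is the minimum of $\|\Phi^{(L)}(Y-Z)\|_2$ over $Z$ supported on $S$. The matrix $Y-Z$ has at most $3L$ nonzero rows, so
$$
\sqrt{1-\delta_{3L}}\,\|Y_{S^c}\|_2\le\|P_S^\perp Y'\|_2\le\sqrt{1+\delta_{3L}}\,\|Y_{S^c}\|_2.
$$
The gap of Theorem 2 is thus preserved up to a factor $1+o(1)$. ∎

## VI. Conclusion

Without a lower bound on the signal strength, the two stopping rules of SOMP can be met together in polynomial time at twice the $\ell_2$-norm of the noise, up to a term of order $L\mu$. No smaller constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Three points remain open. The hardness reduction is randomized, and we have not derandomized it. We have not determined the optimal dependence on $L\mu$ when this product stays bounded away from zero. Finally, Theorem 1 requires $\mu\le1/(28L)$, which is narrower than the range $\mu<1/(2L-1)$ for exact recovery in [1].
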